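# A Right-Angle Threshold for Estimating Persistence Diagrams of Discontinuous Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the persistence diagram of a piecewise Hölder density with corners bound the $\mu$-reach of every union of piece boundaries. We ask whether it is enough to control the discontinuity set itself. For densities on $[0,1]^d$, with $d\ge2$ and Hölder exponent $\alpha\le1$, the answer changes at $\mu=1/\sqrt2$, the value given by a right angle. If $\mu\le1/\sqrt2$, no estimator of the $H_0$-diagram is uniformly consistent, even with four convex pieces. If $\mu>1/\sqrt2$, an erosion followed by a dilation recovers the diagrams of all degrees at the rate $(\log n/n)^{\alpha/(2\alpha+d)}$, and the upper and lower semicontinuous versions of the density have the same diagrams. The rate holds on a larger class, defined by a corkscrew condition. On that class we also find how the problem degenerates: for $\mu=1/\sqrt2+\eta$ and $n$ large depending on $\eta$, the minimax risk in degree $0$ is of order $\big(\log n/(n\eta^{d/2})\big)^{\alpha/(2\alpha+d)}$, with constants independent of $\eta$.

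## 1 Introduction

The $H_0$-persistence diagram of a density records the heights of its modes and the levels at which their clusters merge. It is the basis of persistence-based clustering (Chazal et al., 2013). For Hölder functions, sup-norm stability reduces its estimation to that of the function (Bubenik et al., 2010). This reduction fails in the presence of jumps.

Bobrowski et al. (2017) treat very general functions through image persistence, without convergence rates. Henneuse (2024a) obtains the Hölder rate for piecewise Hölder signals whose discontinuity set has positive reach, which excludes corners and junctions. These are admitted in Henneuse (2024b), for piecewise constant signals, and in Henneuse (2024c), for the $H_0$-diagram and the modes of piecewise Hölder densities. In both papers the pieces $M_1,\dots,M_l$ must satisfy

$$\operatorname{reach}_\mu\Big(\bigcup_{i\in I}\partial M_i\Big)\ge R\qquad\text{for every } I\subset\{1,\dots,l\}. \tag{1}$$

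Condition (1) says more than that the discontinuity set is regular. It also forbids two pieces from nearly touching while remaining apart, which is the configuration that makes connectivity hard to infer.

A second feature of this setting is that the target depends on a convention. In Henneuse (2024c), the density takes its upper limit on the discontinuities. The numerical example of that paper has two squares touching at a corner, so that $\mu=1/\sqrt2$, and its diagram has three points. With the lower limit, the same distribution has a diagram with four points. Four is also the number of modes that mean-shift returns there for several bandwidths.

This suggests a question. *When does the regularity of the discontinuity set alone make the diagram a feature of the distribution, and one that can be estimated?*

### Contribution

We keep only the case $I=\{1,\dots,l\}$ of (1). In every dimension $d\ge2$ and for $\alpha\le 1$, we prove the following.

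- If $\mu>1/\sqrt2$, the diagrams of all degrees can be estimated at the Hölder rate (Theorem 4.1). The estimator takes local minima over balls of radius $t/\sqrt2$, then local maxima over balls of radius $t$. The result holds on a corkscrew class that involves no partition and allows infinitely many jumps.
- If $\mu\le1/\sqrt2$, the minimax risk does not tend to zero. This holds in degrees $0$ and $d-1$ with four convex pieces, and in each degree $0,\dots,d-1$ on the corkscrew class (Theorem 4.2).
- If $\mu>1/\sqrt2$, the diagrams are Hölder continuous for the $L^p$ distance, and do not depend on the convention used on the discontinuities (Theorem 4.3). Both statements fail at $\mu=1/\sqrt2$.
- On the corkscrew class, in degree $0$ and for large $n$, the effective sample size is $n(\mu-1/\sqrt2)^{d/2}$, with matching upper and lower bounds (Theorem 4.4).

Thus the conditions on sub-unions in (1) can be dropped exactly when $\mu>1/\sqrt2$. In that range we also obtain the extension to higher homology left open in Henneuse (2024c).

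Several of our tools have precedents. Corkscrew conditions come from Jerison and Kenig (1982), and cone conditions are used in set estimation by Cholaquidis et al. (2014). Double offsets, in which dilation comes first, are known to preserve the homotopy type of a set of positive $\mu$-reach (Chazal et al., 2007; Kim et al., 2020). We make no such assumption on the unions of pieces that form the level sets. Convex hulls of small subsets are used for homotopy reconstruction by Attali et al. (2013). Minimizing upper confidence bounds over scales is familiar from Dümbgen (2003).

Section 2 gives the background and Section 3 defines the classes. The results are stated in Section 4 and proved in Section 5. Some geometric arguments are placed in the appendices.

## 2 Background

Throughout, $d\ge2$ and $D=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $f_S$ for the average of $f$ over $S$. Balls $B(x,r)=\{z\in D:|z-x|<r\}$, open sets and boundaries are relative to $D$.

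### 2.1 The $\mu$-reach

Let $d_K$ be the distance to a compact set $K\subset D$. The norm of its generalized gradient (Chazal et al., 2009) is the largest rate of increase of $d_K$:

$$\|\nabla d_K(x)\|=\limsup_{y\in D,\ y\to x}\frac{(d_K(y)-d_K(x))_+}{|y-x|}.$$

We write $\operatorname{reach}_\mu(K)\ge R$ if this is at least $\mu$ whenever $0<d_K(x)<R$. On the faces of the cube we take the formula as the definition, so only directions that stay in $D$ count. Otherwise a piece could be an arbitrarily thin slab along a face. Inside a wedge of angle $2\theta\le\pi$, the smallest value of $\|\nabla d_K\|$ is $\sin\theta$.

### 2.2 Persistence diagrams

For functions $f$ and $g$ we write $\mathcal F_\lambda=\{f\ge\lambda\}$ and $\mathcal G_\lambda=\{g\ge\lambda\}$. Homology is singular, with coefficients in a field. The module $(H_s(\mathcal F_\lambda))_\lambda$ is $q$-tame if the maps between distinct levels have finite rank. It then has a persistence diagram $\operatorname{dgm}_s(f)$.

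Two modules are $\varepsilon$-interleaved if there are morphisms in both directions that lower the level by $\varepsilon$ and whose two compositions are the maps induced by inclusion. By the algebraic stability theorem (Chazal et al., 2016), the diagrams of $\varepsilon$-interleaved $q$-tame modules are at bottleneck distance $d_b\le\varepsilon$. In particular, $d_b(\operatorname{dgm}_s f,\operatorname{dgm}_s g)\le\sup|f-g|$.

## 3 Framework

We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $D$. Fix $L>0$, $\alpha\in(0,1]$, $\mu\in(0,1]$ and $R\in(0,1/8]$, and set

$$\eta=\mu-1/\sqrt2 .$$

The first two assumptions below are those of Henneuse (2024c). The third replaces (1).

- **A1.** There are disjoint open sets $M_1,\dots,M_l$ whose closures cover $D$, and $|f(x)-f(y)|\le L|x-y|^\alpha$ whenever $x,y$ lie in the same $M_i$.
- **A2.** At each point of $K=\bigcup_i\partial M_i$, the value of $f$ is its upper limit along $\bigcup_iM_i$.
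- **A3′.** $\operatorname{reach}_\mu(K)\ge R$.

Let $S'_d(L,\alpha,\mu,R)$ be the class of densities satisfying these assumptions. We assume nothing about the separation of the modes. Our upper bounds use only the following corkscrew condition.

- **C.** The function $f$ is bounded and Borel. For all $x\in D$ and $t\in(0,R]$, there are $y^+,y^-\in D$ with $|y^\pm-x|\le t$ such that
$$f\ge f(x)-Lt^\alpha\ \text{ on } B(y^+,\mu t),\qquad f\le f(x)+Lt^\alpha\ \text{ on } B(y^-,\mu t).$$

We call $y^+$ an *upper centre* and $y^-$ a *lower centre* of $x$ at scale $t$. Let $T_d(L,\alpha,\mu,R)$ be the class of densities satisfying **C**.

**Lemma 3.1.** *Assume **A1** and **A3′**. For every $x\in\overline{M_i}$ and $t\le R$, there is $y\in D$ with $|y-x|\le t$ and $B(y,\mu t)\subset M_i$. The set $K$ is Lebesgue null. Every Borel function that equals $f$ off $K$, and lies between its lower and upper limits on $K$, satisfies **C** with constant $2L$. In particular, $S'_d(L,\alpha,\mu,R)\subset T_d(2L,\alpha,\mu,R)$.*

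The class $T_d$ is much larger than $S'_d$. For example, let $x_0$ be the centre of $D$ and $f(x)=\varphi(|x-x_0|)$, where $\varphi$ is nonincreasing, constant on $[1/4,\infty)$, and satisfies $\varphi(0)-\varphi(t)\le Lt^\alpha$. Moving radially shows that **C** holds with $\mu=1$, although $\varphi$ may have infinitely many jumps.

The next proposition is not needed later, but it shows what changes at the threshold: pieces that come close to each other must meet.

**Proposition 3.2.** *Assume **A1** and **A3′** with $\mu>1/\sqrt2$, and let $t\le R$. Let $I$ be a nonempty set of indices such that each $\overline{M_i}$, $i\in I$, meets $B(x,\eta t)$. Then $I$ has at most $d+1$ elements. Moreover, some point of $B(x,2t)$ belongs to $\overline{M_i}$ for every $i\in I$ and for no other $i$.*

Both statements are proved in Appendix A.

## 4 Procedure and results

For a class $\mathcal P$ of densities, the minimax risk in degree $s$ is

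$$\mathcal R_{s,n}(\mathcal P)=\inf_{\widehat{\operatorname{dgm}}}\ \sup_{f\in\mathcal P}\ \mathbb E_f\, d_b\big(\widehat{\operatorname{dgm}},\operatorname{dgm}_s(f)\big),$$

where the supremum is over the $q$-tame members of $\mathcal P$.

### 4.1 The threshold

Let $\mathcal Q$ be the family of closed dyadic subcubes of $D$ of volume at least $1/n$. Let $Y$ be the set of centres of the smallest ones. Write $N(Q)$ for the number of observations in $Q$, and define the upper confidence bound

$$U(Q)=\frac{\big(\sqrt{N(Q)}+2\sqrt{\log n}\big)^2}{n|Q|}.$$

With $t=(\log n/n)^{1/(2\alpha+d)}$, we first erode and then dilate:

$$m(y)=\min\big\{U(Q):Q\in\mathcal Q,\ Q\subset B(y,t/\sqrt2)\big\},\qquad \hat f(x)=\max_{y\in Y\cap B(x,t)}m(y). \tag{2}$$

The estimator does not use $L$, $\mu$ or $R$. Its superlevel sets are finite unions of equal balls, so its diagrams can be computed from a filtered Čech complex.

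**Theorem 4.1.** *Let $\mu>1/\sqrt2$. Every function satisfying **C** is $q$-tame in every degree. There are $C=C(d,L,\alpha,R)$ and $n_0=n_0(d,L,\alpha,\mu,R)$ such that, for $n\ge n_0$,*

$$\sup_{f\in T_d(L,\alpha,\mu,R)}\mathbb E_f\,\sup_{s\ge0}\, d_b\big(\operatorname{dgm}_s(\hat f),\operatorname{dgm}_s(f)\big)\le C\eta^{-d/2}\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}.$$

By Lemma 3.1 this also covers $S'_d$. The dependence on $n$ is optimal already for Hölder densities in degree $0$ (Henneuse, 2024c; see also Section 5.4).

**Theorem 4.2.** *Let $\mu\le1/\sqrt2$. For all $n\ge1$ and $s\in\{0,\dots,d-1\}$,*

$$\mathcal R_{s,n}\big(T_d(L,\alpha,\mu,R)\big)\ge \min(L,1)/128 .$$

*For $s\in\{0,d-1\}$, the same bound holds over the densities of $S'_d(L,\alpha,\mu,R)$ that have four convex pieces.*

### 4.2 Stability and the role of A2

**Theorem 4.3.** *Let $\mu>1/\sqrt2$ and $1\le p<\infty$. If $f$ and $g$ satisfy **C** and $\|f-g\|_p\le1$, then for all $s\ge0$,*

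$$d_b\big(\operatorname{dgm}_s(f),\operatorname{dgm}_s(g)\big)\le C\,\|f-g\|_p^{\frac{\alpha p}{\alpha p+d}},\qquad C=C(d,L,\alpha,\mu,R).$$

*In particular, under **A1** and **A3′**, all the versions of $f$ described in Lemma 3.1 have the same diagrams.*

The examples of Section 5.2 show that both conclusions fail for $\mu=1/\sqrt2$.

### 4.3 The risk near the threshold

**Theorem 4.4.** *There are $c,C>0$, depending only on $d,L,\alpha,R$, such that for every $\mu\in(1/\sqrt2,1]$ and all $n\ge n_0(d,L,\alpha,\mu,R)$,*

$$c\Big(\frac{\log n}{n\,\eta^{d/2}}\Big)^{\frac{\alpha}{2\alpha+d}}\le\mathcal R_{0,n}\big(T_d(L,\alpha,\mu,R)\big)\le C\Big(\frac{\log n}{n\,\eta^{d/2}}\Big)^{\frac{\alpha}{2\alpha+d}}.$$

The exponent has a geometric meaning. To change connectivity at scale $t$ while staying in the class, one must modify a volume of order $\eta^{d/2}t^d$. This is the volume of a strip with length $t$, thickness $\eta t$, and width $\sqrt\eta\,t$ in the other $d-2$ directions. The upper bound is attained by an estimator different from (2), which uses the parameters of the class.

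## 5 Proofs of main results

We use two elementary facts. First, when $\mu>1/\sqrt2$, every $f\in T_d$ is bounded by some $\kappa=\kappa(d,L,R)$. Indeed, $f(x)-LR^\alpha\le1/|B(y^+,\mu R)|$ for an upper centre at scale $R$. Second, a binomial variable $N$ satisfies

$$\mathbb P\big(|\sqrt N-\sqrt{\mathbb EN}|>z\big)\le2e^{-z^2}. \tag{3}$$

This follows from Chernoff's bound, since the Kullback divergence between Bernoulli laws with parameters $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

### 5.1 Proof of Theorems 4.1 and 4.3

In this subsection $f$ satisfies **C**, $\mu>1/\sqrt2$ and $0<t\le R$.

#### 5.1.1 Ingredient 1: convex hulls

If $p=\sum_jw_jy_j$ is a convex combination, then for all points $x$ and $q$,

$$\sum_jw_j|q-y_j|^2=|q-p|^2-|x-p|^2+\sum_jw_j|x-y_j|^2. \tag{4}$$

Call $y\in D$ *$(t,\lambda)$-solid* if $B(q,\mu t)$ meets $\mathcal F_\lambda$ for every $q\in D$ with $|q-y|\le\sqrt2\,t$. The threshold enters through the following observation:

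$$\text{if } f\ge\lambda \text{ on } B(y,t/\sqrt2),\text{ then } y \text{ is } (t,\lambda)\text{-solid.} \tag{5}$$

Indeed, $t/\sqrt2+\mu t>\sqrt2\,t$, so the two balls meet on the segment $[y,q]$.

**Lemma 5.1.** *If $y_1,\dots,y_k$ are $(t,\lambda)$-solid and lie within distance $t$ of a point $x$, then their convex hull is contained in $\mathcal F_{\lambda-Lt^\alpha}$.*

*Proof.* Let $p$ be in the hull, and let $q$ be a lower centre of $p$ at scale $t$. The right side of (4) is at most $2t^2$, so $|q-y_j|\le\sqrt2\,t$ for some $j$. Hence some $z\in B(q,\mu t)$ satisfies $\lambda\le f(z)\le f(p)+Lt^\alpha$. ∎

For $A\subset D$, call a continuous map $p:A\to D$ a *$(t,\lambda)$-map* if each $p(x)$ is a convex combination of $(t,\lambda)$-solid points within distance $t$ of $x$. It is then also a $(t,\lambda')$-map for every $\lambda'\le\lambda$. We have two properties.

**(a)** A $(t,\lambda)$-map takes values in $\mathcal F_{\lambda-Lt^\alpha}$, and so does the straight-line homotopy between two of them. This is Lemma 5.1.

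**(b)** If balls $B(y_j,t)$ with $(t,\lambda)$-solid centres cover $A$, then a subordinate locally finite partition of unity $(w_j)$ on $A$ gives a $(t,\lambda)$-map $x\mapsto\sum_jw_j(x)y_j$.

#### 5.1.2 Ingredient 2: descending through the scales

**Lemma 5.2.** *Let $A\subset\mathcal F_\lambda$ and $\varepsilon\ge Lt^\alpha$. Every $(t,\lambda-\varepsilon)$-map on $A$ is homotopic to the inclusion inside $\mathcal F_{\lambda-\varepsilon-Lt^\alpha}$. The homotopy keeps each $x\in A$ within distance $t$ of itself.*

*Proof.* Define $\tau\in(0,1)$ by $\mu\tau^2=1/\sqrt2$, and put $t_k=\tau^kt$. Let $p_0$ be the given map.

For $k\ge1$ and $x\in A$, take an upper centre $y$ of $x$ at scale $t_{k+1}$. Then $|y-x|<t_k$, and $f\ge\lambda-\varepsilon$ on the ball around $y$ of radius $\mu t_{k+1}=t_{k-1}/\sqrt2$. By (5), $y$ is solid at level $\lambda-\varepsilon$ for both scales $t_k$ and $t_{k-1}$. Property (b), applied to the balls $B(y,t_k)$, gives a map $p_k$ that is both a $(t_k,\lambda-\varepsilon)$-map and a $(t_{k-1},\lambda-\varepsilon)$-map.

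By (a), the straight-line homotopy from $p_k$ to $p_{k-1}$ stays in $\mathcal F_{\lambda-\varepsilon-Lt^\alpha}$. It keeps $x$ within distance $t_{k-1}$ of itself. Run it during the time interval $[2^{-k},2^{-k+1}]$. Since $t_k\to0$, the concatenation extends continuously to time $0$, where it is the inclusion. ∎

We deduce $q$-tameness. Given $\lambda'<\lambda$, choose $t$ with $2Lt^\alpha\le\lambda-\lambda'$. Every point of $\mathcal F_\lambda$ is within $\tau t$ of a $(t,\lambda-Lt^\alpha)$-solid point. By compactness of its closure, $\mathcal F_\lambda$ lies in a finite union $V$ of balls $B(y,t)$ centred at such points. Property (b) gives a map $V\to\mathcal F_{\lambda'}$, whose restriction to $\mathcal F_\lambda$ is homotopic to the inclusion by Lemma 5.2. So $H_s(\mathcal F_\lambda)\to H_s(\mathcal F_{\lambda'})$ factors through $H_s(V)$, which is finite-dimensional by the nerve theorem.

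#### 5.1.3 Ingredient 3: erosion and dilation

Let $\mathcal Q_0$ be the generation of dyadic cubes whose diameter lies in $(\eta t/32,\eta t/16]$.

**Lemma 5.3.** *Let $\mathcal Q\supset\mathcal Q_0$ be a finite family of cubes in $D$, and let $Y\subset D$ be finite and $\eta t/8$-dense. Let $\delta\ge0$, and let the numbers $U(Q)$ satisfy*

$$U(Q)\ge f_Q-\delta\quad(Q\in\mathcal Q),\qquad U(Q)\le f_Q+\delta\quad(Q\in\mathcal Q_0).$$

*Then the function $\hat f$ defined by (2) satisfies $d_b(\operatorname{dgm}_s\hat f,\operatorname{dgm}_sf)\le2(\delta+Lt^\alpha)$ for all $s$.*

*Proof.* Put $\varepsilon=\delta+Lt^\alpha$. The superlevel sets of $\hat f$ are $\widehat{\mathcal F}_\lambda=\bigcup_{m(y)\ge\lambda}B(y,t)$.

*The first morphism.* Given $x$, take an upper centre $y^+$ at scale $t'=(1-\eta/4)t$, and a point $y\in Y$ within $\eta t/8$ of $y^+$. Then $|y-x|<t$ and $B(y,t/\sqrt2)\subset B(y^+,\mu t')$. Hence $m(y)\ge f(x)-\varepsilon$. This gives inclusions $\iota:\mathcal F_\lambda\to\widehat{\mathcal F}_{\lambda-\varepsilon}$.

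*The second morphism.* Let $y\in Y$ and $q\in D$ with $|q-y|\le\sqrt2\,t$. Some $z\in[y,q]$ satisfies

$$|z-y|\le t/\sqrt2-\eta t/2,\qquad |z-q|\le\mu t-\eta t/2.$$

A cube $Q\in\mathcal Q_0$ containing $z$ lies in $B(y,t/\sqrt2)\cap B(q,\mu t)$. It satisfies $f_Q\ge m(y)-\delta$, so it meets $\mathcal F_{m(y)-\delta}$. Thus $y$ is $(t,m(y)-\varepsilon)$-solid.

By (b), the points with $m(y)\ge\lambda$ define a $(t,\lambda-\varepsilon)$-map $p_\lambda:\widehat{\mathcal F}_\lambda\to\mathcal F_{\lambda-2\varepsilon}$. By (a), these maps commute with the inclusions between levels, up to homotopy.

*The compositions.* The map $p_{\lambda-\varepsilon}\circ\iota$ is a $(t,\lambda-2\varepsilon)$-map on $\mathcal F_\lambda$. By Lemma 5.2 it is homotopic to the inclusion in $\mathcal F_{\lambda-3\varepsilon}$.

Next let $x\in\widehat{\mathcal F}_\lambda$ and $p=p_\lambda(x)=\sum_jw_jy_j$. For $q\in[x,p]$, identity (4) gives

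$$\sum_jw_j|q-y_j|^2\le\sum_jw_j|x-y_j|^2<t^2,$$

so $q\in\widehat{\mathcal F}_\lambda$. Hence $\iota\circ p_\lambda$ is also homotopic to the inclusion. The modules are therefore $2\varepsilon$-interleaved in every degree. ∎

#### 5.1.4 Assembling the ingredients

*Proof of Theorem 4.1.* Tameness was proved above. For large $n$ we have $t\le R$ and $\mathcal Q_0\subset\mathcal Q$, and $Y$ is $\eta t/8$-dense. The family $\mathcal Q$ has at most $2n$ members. By (3), with probability at least $1-4n^{-3}$,

$$\sqrt{f_Q}\le\sqrt{U(Q)}\le\sqrt{f_Q}+4\sqrt{\log n/(n|Q|)}\qquad\text{for all }Q\in\mathcal Q.$$

For $Q\in\mathcal Q_0$ the last term is at most $C_d\eta^{-d/2}t^\alpha$, which is less than $1$ for large $n$. Since $f\le\kappa$, Lemma 5.3 applies with $\delta=C\eta^{-d/2}t^\alpha$. On the complementary event, the loss is at most $\sup|\hat f-f|\le9n+\kappa$. This adds $O(n^{-2})$ to the expectation. ∎

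*Proof of Theorem 4.3.* Take $\mathcal Q=\mathcal Q_0$ and $U(Q)=f_Q$, and apply Lemma 5.3 to both $f$ and $g$. Since $|f_Q-g_Q|\le|Q|^{-1/p}\|f-g\|_p$, we get

$$d_b(\operatorname{dgm}_sf,\operatorname{dgm}_sg)\le4Lt^\alpha+2\Big(\frac{32\sqrt d}{\eta t}\Big)^{d/p}\|f-g\|_p\qquad(0<t\le R).$$

Choose $t=R\,\|f-g\|_p^{p/(\alpha p+d)}$, or let $t\to0$ if the norm vanishes. The last assertion follows from Lemma 3.1. ∎

### 5.2 Proof of Theorem 4.2

The classes grow as $\mu$ decreases, so we may take $\mu=1/\sqrt2$. Place the origin at the centre of $D$. For $1\le k\le d-1$, choose orthonormal coordinates $x=(u,v,w)\in\mathbb R^k\times\mathbb R\times\mathbb R^{d-k-1}$. With $A=\min(L,1)/2$ and $|b|\le1/16$, put

$$\psi_b=|u|-|v|-b,\qquad\chi(x)=(1/8-|x|)_+,$$

$$f_b=c_b+A\chi\mathbf 1_{\{\psi_b\ge0\}},\qquad g_b=c'_b-A\chi\mathbf 1_{\{\psi_b>0\}}.$$

The constants $c_b,c'_b$ are chosen to make these densities.

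*Condition **C**.* The function $\psi_b$ is $\sqrt2$-Lipschitz. Let $|x|<1/8$ and $t\le R$. If $\psi_b(x)\ge0$, move a distance $t$ so as to increase $|u|$ by $t$. The resulting point $y\in D$ has $\psi_b>0$ on $B(y,t/\sqrt2)$. If $\psi_b(x)\le0$, increasing $|v|$ gives in the same way a ball on which $\psi_b<0$. On the appropriate ball the indicator keeps its value at $x$, so the density changes by at most $2At\le Lt^\alpha$. For $|x|\ge1/8$, take $y^\pm=x$.

*Four convex pieces.* Let $k=1$, $u=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$. For $b\ge0$ take the pieces

$$\{\pm u>|v|+b\},\qquad\{\pm v>0,\ |u|<|v|+b\}.$$

For $b<0$, exchange $u$ and $v$ and replace $b$ by $|b|$. Then **A1** and **A2** hold for $f_b$ and $g_b$.

On each piece, $d_K$ is the least distance to the two or three hyperplanes defining it. Their inner unit normals have inner product at least $1/\sqrt2$ with the axis of the piece, which is the direction of $\pm u$ or $\pm v$. So $\|\nabla d_K\|\ge1/\sqrt2$ wherever $|x_1|,|x_2|<1/2$. At the remaining points with $0<d_K<1/8$, a single hyperplane is nearest. Moving straight away from it stays in $D$, so the slope is $1$. This proves **A3′**.

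*The diagrams.* Let $b>0$. The superlevel sets of $f_b$ above $c_b$ are $\{\psi_b\ge0,\ |x|\le r\}$, with $r<1/8$. For $r\ge b$, shrinking $v$ and $w$ to $0$ deforms this set onto $\{b\le|u|\le r\}$, which is homotopy equivalent to $\mathbb S^{k-1}$. All nonempty superlevel sets of $f_{-b}$ are star-shaped. So in degree $k-1$, the diagram of $f_b$ has a finite point with lifetime at least $A/16$, and that of $f_{-b}$ has no finite point. This treats the degrees $0,\dots,d-2$.

For degree $d-1$, take $k=1$. The superlevel sets of $g_{\pm b}$ are the complements of $\{\psi_{\pm b}>0,\ |x|<r\}$. For $b<r\le1/8$, this open set has two components for $g_b$ and one for $g_{-b}$. By Alexander duality, $\operatorname{dgm}_{d-1}(g_b)$ has two points with lifetime at least $A/16$, while $\operatorname{dgm}_{d-1}(g_{-b})$ has a single point.

In each case the two diagrams are at distance at least $A/32$. The $L^1$ distance between the densities tends to $0$ with $b$. For fixed $n$, so does the total variation distance between the laws of the samples. Le Cam's two-point bound gives a risk of at least $A/64$. ∎

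These pairs also rule out $L^p$ continuity at $\mu=1/\sqrt2$. For $k=1$, the superlevel sets of $f_0$ are connected, whereas those of its lower semicontinuous version have two components at all levels in $(c_0,c_0+A/8)$. So the convention matters at $\mu=1/\sqrt2$.

### 5.3 Proof of the upper bound in Theorem 4.4

Let $f$ and $g$ satisfy **C** with $\mu>1/\sqrt2$. Let $t\le R$ and $\varepsilon=Lt^\alpha$. Denote by $\mathcal S$ the family of unions $S$ of cubes of $\mathcal Q_0$ such that

$$\operatorname{diam}S\le6t,\qquad|S|\ge c_0\,\eta^{d/2}t^d,$$

where $c_0=c_0(d)>0$ is sufficiently small. In the next two lemmas we assume

$$|f_S-g_S|\le\varepsilon\qquad\text{for all }S\in\mathcal S. \tag{6}$$

In their proofs, constants depend only on $d$.

**Lemma 5.4.** *If $a,b\in\mathcal F_\lambda$ are joined by a path $\Gamma\subset\mathcal G_\lambda\cap B(a,\sqrt\eta\,t)$, then they are joined by a path in $\mathcal F_{\lambda-3\varepsilon}$.*

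*Proof.* Suppose they are not. For each scale $\sigma\in[t/2,t]$ we find a lens on which $g-f>\varepsilon$. We then show that enough of these lenses are disjoint to contradict (6).

*Step 1: a lens at scale $\sigma$.* Put $\rho=(1/\sqrt2+\eta/2)\sigma$. Call $y\in D$ an *$f$-anchor* of $x$ if $|y-x|<\sigma$ and $f\ge\lambda-\varepsilon$ on $B(y,\rho)$. Define $g$-anchors in the same way. By **C** at scale $\rho/\mu<\sigma$, every point of $\Gamma$ has a $g$-anchor, and $a$ and $b$ have $f$-anchors. By (5) and Lemma 5.2, applied to a single point, $a$ and $b$ are joined to their $f$-anchors in $\mathcal F_{\lambda-2\varepsilon}$.

Suppose that for every $x\in\Gamma$, all segments between anchors of $x$, of either kind and possibly equal, lay in $\mathcal F_{\lambda-3\varepsilon}$. An anchor of $x$ is also an anchor of all nearby points. So the path component containing the anchors of $x$ would be locally constant along $\Gamma$, and $a$ and $b$ would be joined.

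Hence there are $x\in\Gamma$, anchors $y,y'$ of $x$, and a point $p=wy+(1-w)y'$ of $[y,y']$ with $f(p)<\lambda-3\varepsilon$. Let $q$ be a lower centre of $p$ for $f$ at scale $\sigma$. Then $f<\lambda-2\varepsilon$ on $B(q,\rho)$. Label the anchors so that $|q-y|\le|q-y'|$. By (4),

$$|q-y|^2=(2-\Delta)\sigma^2\qquad\text{for some }\Delta\in[0,2].$$

The balls $B(y,\rho)$ and $B(q,\rho)$ therefore meet, so $y$ is not an $f$-anchor. It is a $g$-anchor, and

$$g-f>\varepsilon\quad\text{on }B(y,\rho)\cap B(q,\rho). \tag{7}$$

*Step 2: its position.* Let $z=(y+q)/2$. We claim that

$$\big|\,|z-x|-\sigma/\sqrt2\,\big|\le C\sqrt\Delta\,\sigma. \tag{8}$$

This is clear for $\Delta>1$, since $|z-x|\le2\sigma$. Let $\Delta\le1$ and $V=w(1-w)|y-y'|^2$. Identity (4) gives

$$(2-\Delta)\sigma^2\le|q-p|^2+V,\qquad V\le\sigma^2-|x-p|^2.$$

As $|q-p|\le\sigma$, both $|q-p|^2$ and $V$ are at least $(1-\Delta)\sigma^2$, and $|x-p|^2\le\Delta\sigma^2$. Also $|y-y'|\ge2\sqrt V$, so

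$$|y-x|\ge|y-y'|-\sigma\ge(1-2\Delta)\sigma.$$

Thus $|q-x|$ and $|y-x|$ are both $\sigma(1+O(\sqrt\Delta))$. The parallelogram law yields

$$|z-x|^2=\tfrac12|y-x|^2+\tfrac12|q-x|^2-\tfrac14|q-y|^2=\tfrac12\sigma^2+O(\sqrt\Delta\,\sigma^2),$$

which proves (8).

*Step 3: its size.* Put $\theta=\eta+\Delta$ and $\rho'=(1/\sqrt2+\eta/4)\sigma$, and let $\Lambda_\sigma=B(y,\rho')\cap B(q,\rho')$.

The corresponding lens in $\mathbb R^d$ has half-thickness $\rho'-|q-y|/2\ge\theta\sigma/6$. Its rim has radius $(\rho'^2-|q-y|^2/4)^{1/2}$, which is of order $\sqrt\theta\,\sigma$. The lens lies in the ball of that radius around $z$. By convexity its volume is at least $c\,\theta^{(d+1)/2}t^d$.

Folding by reflections in the faces of $D$ is $1$-Lipschitz and fixes $y$ and $q$, so it maps this lens into $\Lambda_\sigma$. It is an isometry on each of at most $3^d$ parts of the lens. Hence $|\Lambda_\sigma|\ge3^{-d}c\,\theta^{(d+1)/2}t^d$.

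By (8) and $|x-a|\le\sqrt\eta\,t$, there is an open interval $I_\sigma$, with centre $\sigma/\sqrt2$ and length $C'\sqrt\theta\,t$, such that

$$\Lambda_\sigma\subset\{\xi:|\xi-a|\in I_\sigma\},\qquad|\Lambda_\sigma|\ge c'\eta^{d/2}t^{d-1}|I_\sigma|.$$

*Step 4: summing over scales.* The intervals $I_\sigma$ cover $[t/(2\sqrt2),t/\sqrt2]$. By compactness and Vitali's covering lemma, finitely many disjoint ones have total length at least $t/(6\sqrt2)$. Their lenses are disjoint, so they have total volume at least $c_0\eta^{d/2}t^d$.

Let $S$ be the union of the cubes of $\mathcal Q_0$ that meet these lenses. These cubes have diameter less than $\rho-\rho'$, so (7) gives $g-f>\varepsilon$ on $S$. Moreover $S\subset B(a,3t)$, so $S\in\mathcal S$. This contradicts (6). ∎

**Lemma 5.5.** *Under (6), $d_b(\operatorname{dgm}_0f,\operatorname{dgm}_0g)\le5\varepsilon$.*

*Proof.* Put $r=\sqrt\eta\,t/8$. Call $x'$ a *companion* of $x\in\mathcal G_\lambda$ at level $\lambda$ if $x'\in\mathcal F_{\lambda-2\varepsilon}$ and $x'$ is joined to $x$ by a path in $\mathcal G_{\lambda-2\varepsilon}\cap B(x,2r)$. It is then also a companion at all lower levels.

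Companions exist. Let $y$ be an upper centre of $x$ for $g$ at scale $r$. By Lemma 5.2, $y$ is joined to $x$ in $\mathcal G_{\lambda-2\varepsilon}$, within distance $r$ of $x$. The union $S$ of the cubes of $\mathcal Q_0$ meeting $B(y,r/4)$ lies in $B(y,\mu r)$, and belongs to $\mathcal S$ if $c_0$ is small. By (6), $f_S\ge\lambda-2\varepsilon$. Choose $x'\in S\cap\mathcal F_{\lambda-2\varepsilon}$ and extend the path by the segment $[y,x']$.

Suppose $x_1,x_2$ are joined by a path in $\mathcal G_\lambda$ of diameter at most $r$. Any companions $x_1',x_2'$ are then joined in $\mathcal G_{\lambda-2\varepsilon}\cap B(x_1',5r)$. By Lemma 5.4 they are joined in $\mathcal F_{\lambda-5\varepsilon}$. By subdividing paths, we see that $[x]\mapsto[x']$ is a well-defined morphism $H_0(\mathcal G_\lambda)\to H_0(\mathcal F_{\lambda-5\varepsilon})$. Since (6) is symmetric, exchanging $f$ and $g$ gives a morphism in the other direction.

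Finally, let $x''$ be a companion of $x'$ at level $\lambda-2\varepsilon$, with the roles exchanged. Then $x',x''\in\mathcal G_{\lambda-4\varepsilon}$ are joined in $\mathcal F_{\lambda-4\varepsilon}\cap B(x',2r)$. By Lemma 5.4 they are joined in $\mathcal G_{\lambda-7\varepsilon}$, and hence so are $x$ and $x''$. The composition is therefore induced by inclusion. The other composition is symmetric, so the modules are $5\varepsilon$-interleaved. ∎

We now define the estimator. Take

$$t=C_1\big(\log n/(n\eta^{d/2})\big)^{1/(2\alpha+d)}.$$

The family $\mathcal S$ has at most $(C/(\eta t))^d\,2^{(C/\eta)^d}$ members, which is less than $n$ for $n\ge n_0$. Choose any $g\in T_d(L,\alpha,\mu,R)$ such that

$$\big|\sqrt{N(S)}-\sqrt{n|S|g_S}\big|\le2\sqrt{\log n}\qquad\text{for all }S\in\mathcal S,$$

or the uniform density if there is none. Return $\operatorname{dgm}_0(g)$. The choice is made as a function of finitely many counts, so it is measurable.

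By (3), the true density $f$ satisfies these constraints with probability at least $1-2n^{-3}$. On that event, for all $S\in\mathcal S$,

$$|f_S-g_S|\le8\sqrt{\frac{\kappa\log n}{c_0\,n\,\eta^{d/2}t^d}}\le Lt^\alpha,$$

provided $C_1=C_1(d,L,\alpha,R)$ is large enough. Lemma 5.5 then bounds the loss by $5Lt^\alpha$. On the complementary event the loss is at most $\kappa$. ∎

### 5.4 Proof of the lower bound in Theorem 4.4

We build two shapes with different connectivity that differ on a volume $O(\eta^{d/2})$. Write $P=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$.

Fix a nondecreasing $C^2$ function $\gamma:[0,\infty)\to[-1,1]$ that equals $-1$ near $0$, equals $1$ on $[1,\infty)$, and has positive derivative where it vanishes. For $\nu>0$, put

$$e_0(w)=\nu,\qquad e_1(w)=\nu\,\gamma(|w|/\sqrt\nu).$$

For $d=2$ this means $e_1=-\nu$. There are absolute constants $M\ge1$ and $m_0>0$ such that both functions satisfy

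$$|e|\le\nu,\qquad|\nabla e|^2\le M\nu,\qquad\|\nabla^2e\|\le M,\qquad|e|+|\nabla e|^2\ge m_0\nu. \tag{9}$$

Define $\Psi_e(P)=|u|-|v|-e(w)(1-|u|-|v|)$. The following lemma is proved in Appendix B.

**Lemma 5.6.** *There are absolute constants $c_1>0$ and $r_0,\nu_0\in(0,1/16]$ with the following property. Let $e$ satisfy (9) with $\nu\le\nu_0$, and let $|P|\le1/8$ and $0<r\le r_0$. If $\Psi_e(P)\ge0$, then $\Psi_e>0$ on a ball of $\mathbb R^d$ of radius $(1/\sqrt2+c_1\nu)r$ whose centre is within $r$ of $P$. The same holds with both signs reversed.*

*The hypotheses.* Suppose first that $\nu:=\eta/c_1\le\nu_0$. With $\chi(P)=(1/8-|P|)_+$, put $\beta_j=\chi\mathbf 1_{\{\Psi_{e_j}\ge0\}}$ for $j=0,1$. Then $\beta_1\ge\beta_0$, and the two differ only where $\big||u|-|v|\big|\le\nu$ and $|w|\le\sqrt\nu$. Therefore

$$\int(\beta_1-\beta_0)^2\le C_d\,\eta^{d/2}. \tag{10}$$

Tile $D$ by $J=t^{-d}$ cubes of side $t$, with centres $x_1,\dots,x_J$. With $A=Lr_0$, define

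$$\phi_0(x)=1+At^\alpha\sum_{j=1}^J\beta_0\Big(\frac{x-x_j}t\Big),\qquad\phi_i(x)=\phi_0(x)+At^\alpha(\beta_1-\beta_0)\Big(\frac{x-x_i}t\Big).$$

Let $Z_i=\int\phi_i\ge1$ and $f_i=\phi_i/Z_i$, for $0\le i\le J$. We take $t$ small enough that $\phi_i\le2$.

We check **C** for $\phi_i$, and hence for $f_i$, at a point $x$ and a scale $\sigma$.

- If $\sigma>r_0t$, the oscillation of $\phi_i$ is at most $At^\alpha\le L\sigma^\alpha$.
- If $\sigma\le r_0t$ and $x$ is within $t/8$ of some $x_j$, Lemma 5.6 gives a ball of radius $\mu\sigma$, inside the same tile, on which the indicator keeps its value at $x$. There, $|\phi_i-\phi_i(x)|\le2At^{\alpha-1}\sigma\le L\sigma^\alpha$.
- In the remaining case, the same bound holds with $y^\pm=x$.

So $f_i\in T_d(L,\alpha,\mu,R)$.

*Separation of the diagrams.* Let $0<\ell\le1/16$. The set $\{\beta_0\ge\ell\}$ is the union of two disjoint closed convex sets, which contain the points $(\pm\nu,0,0)$. The set $\{\beta_1\ge\ell\}$ is path connected. To see this, first shrink $v$ to $0$ and then $w$ to $0$; neither step decreases $\Psi_{e_1}$. Then shrink $u$ to $0$, which is possible because $e_1(0)<0$.

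Hence $2J$ classes of $\phi_0$ persist over the whole interval of levels $(1,1+At^\alpha/16]$. For $i\ge1$, the superlevel set of $\phi_i$ at the midpoint of this interval has only $2J-1$ components. So the two diagrams are at distance at least $At^\alpha/32$. Since $Z_0\le2$ and $\sup|f_i-\phi_i/Z_0|\le2At^{\alpha+d}$, we obtain, for small $t$,

$$d_b(\operatorname{dgm}_0f_0,\operatorname{dgm}_0f_i)\ge At^\alpha/128\qquad(1\le i\le J). \tag{11}$$

If instead $\eta>c_1\nu_0$, take $\beta_0=0$ and $\beta_1=\chi$. The $f_i$ are then $(L,\alpha)$-Hölder, and (10) holds because $\eta$ is bounded below. Comparing the maxima gives (11).

*Testing.* Write $f_i=(f_0+h_i)/(1+\bar h)$, where $h_i=(\phi_i-\phi_0)/Z_0$ and $\bar h=\int h_i$. The $h_i$ have disjoint supports. By (10), for $i,j\ge1$,

$$\int\frac{f_if_j}{f_0}=\frac{1+2\bar h+\int h_ih_j/f_0}{(1+\bar h)^2}\le1+C_2\,\eta^{d/2}t^{2\alpha+d}\,\mathbf 1_{\{i=j\}},$$

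with $C_2=C_2(d,L)$. Consequently,

$$\chi^2\Big(\frac1J\sum_{i=1}^J\mathbb P_{f_i}^{\otimes n},\ \mathbb P_{f_0}^{\otimes n}\Big)\le t^d\exp\big(C_2\,n\,\eta^{d/2}t^{2\alpha+d}\big).$$

Take the largest $t$ with $1/t$ an integer and $C_2\,n\,\eta^{d/2}t^{2\alpha+d}\le\frac14\log n$. Since $d/(2\alpha+d)\ge1/2$, the divergence tends to $0$. So for large $n$, every test of $f_0$ against this mixture has error probabilities summing to at least $1/2$. By (11) and the usual reduction to testing (Tsybakov, 2009, Chapter 2), the minimax risk is at least $At^\alpha/1024$. ∎

## 6 Discussion

The threshold comes from identity (4). Between high regions that nearly touch, there is room for a low ball of relative radius $\mu$ only if $2\mu\le\sqrt2$. Above this value, near-contacts are contacts (Proposition 3.2), and the diagram is a continuous functional of the distribution. At or below it, an additional assumption such as (1) is needed, and even then the diagram can depend on the convention **A2**.

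Our results have three limitations. First, we prove the exponent $d/2$ only in degree $0$. Second, its lower bound uses the full corkscrew class, so the risk over $S'_d$ may depend on $\eta$ differently. Third, Theorem 4.4 takes $n$ large for each fixed $\eta$, and does not describe the regime in which $\eta$ shrinks polynomially with $n$. The estimator (2) also requires $\alpha$, and we have not studied adaptation to it.

## A Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* The first assertion is a version of Lemma 3.1 of Chazal et al. (2007). We give a proof that is valid in the cube.

Let $x\in M_i$ and $t\le R$. If $d_K(x)\ge\mu t$, take $y=x$. Otherwise fix $0<\mu'<\mu$, and maximize $d_K(y)-\mu'|y-x|$ over the compact set $\{y\in\overline{M_i}:d_K(y)\le\mu t\}$. The maximum is at least $d_K(x)>0$, so a maximizer $y$ lies in $M_i$.

If $d_K(y)<\mu t$, then **A3′** gives a nearby $y'$ with $d_K(y')-d_K(y)>\mu'|y'-y|$. This contradicts maximality. Hence $d_K(y)=\mu t$ and $|y-x|\le\mu t/\mu'$.

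Letting $\mu'\to\mu$, we obtain by compactness a point $y\in M_i$ with $d_K(y)\ge\mu t$ and $|y-x|\le t$. A second passage to the limit extends this to $x\in\overline{M_i}$. The ball $B(y,\mu t)$ is connected and avoids $K$, so it lies in $M_i$. It follows that $K$ has no Lebesgue density point, and so it is null.

Let $f_i$ be the continuous extension of $f|_{M_i}$ to $\overline{M_i}$. On the ball just constructed, $|f-f_i(x)|\le L(2t)^\alpha\le2Lt^\alpha$. Any of the stated versions takes at $x$ a value between the smallest and the largest $f_i(x)$, over the indices with $x\in\overline{M_i}$. These two indices give $y^-$ and $y^+$. ∎

*Proof of Proposition 3.2.* By Lemma 3.1, for each $i\in I$ there is $y_i$ with $B(y_i,\mu t)\subset M_i$ and $|y_i-x|\le t':=(1+\eta)t$. These balls are disjoint and $D$ is convex, so $|y_i-y_j|\ge2\mu t>\sqrt2\,t'$ for $i\ne j$. The vectors $y_i-x$ thus have pairwise negative inner products. There are at most $d+1$ such vectors (Rankin, 1955).

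Let $I'\subset I$, and suppose that a point $p\in\operatorname{conv}\{y_i:i\in I'\}$ lies in $\overline{M_j}$. Choose $q$ with $|q-p|\le t$ and $B(q,\mu t)\subset M_j$. By (4), some $i\in I'$ has $|q-y_i|\le\sqrt2\,t'<2\mu t$. The two balls meet, so $j=i\in I'$.

Each hull $\operatorname{conv}\{y_i:i\in I'\}$ is therefore covered by the sets $\overline{M_i}$, $i\in I'$, and meets no other closure. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point of $\operatorname{conv}\{y_i:i\in I\}$ common to all $\overline{M_i}$, $i\in I$. ∎

## B Proof of Lemma 5.6

Condition (9) is invariant under $e\mapsto-e$, and $\Psi_e(u,v,w)=-\Psi_{-e}(v,u,w)$. So it suffices to treat the case $\Psi_e(P)\ge0$. By symmetry we may assume $u,v\ge0$. Take $r_0=1/(128M)$ and $c_1=m_0/32$. All $O(\cdot)$ terms below have absolute constants.

Write $e$ for the number $e(w)$, and put

$$\ell=(1-u-v)\nabla e(w),\qquad\omega=(1+e)u-e.$$

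Then $\frac34|\nabla e(w)|\le|\ell|\le|\nabla e(w)|$. Since $\Psi_e(P)\ge0$ and $u\ge0$,

$$\omega\ge\max\{(1-e)v,\,-e\}.$$

Consider a displacement $(a,b,\zeta)$ of norm at most $2r$, with $a\ge0$. At $P'=P+(a,b,\zeta)$,

$$\Psi_e(P')=\omega+(1+e)a-(1-e)|v+b|-\big(e(w+\zeta)-e\big)\big(1-u-a-|v+b|\big).$$

The last factor lies in $[0,1]$ and differs from $1-u-v$ by at most $3r$. By Taylor's formula, the last product differs from $\ell\cdot\zeta$ by at most $4r|\ell||\zeta|+M|\zeta|^2/2$. Hence

$$\Psi_e(P')\ge H(a,b,\zeta)-4r^2|\ell|^2-2M|\zeta|^2, \tag{12}$$

where $H(a,b,\zeta)=\omega+(1+e)a-(1-e)|v+b|-\ell\cdot\zeta$.

*The centre.* Let $\theta=4\max(-e,0)$, and choose

$$a_0=r\sqrt{1-\theta^2-|\ell|^2},\qquad b_0=-\min(v,\theta r),\qquad\zeta_0=-r\ell.$$

This displacement has norm at most $r$. We claim that $\omega-(1-e)|v+b_0|\ge\theta r$. If $v\ge\theta r$, the left side is at least $(1-e)\theta r$, and this is at least $\theta r$ because $\theta>0$ only when $e<0$. If $v<\theta r$, the left side equals $\omega\ge-e=\theta/4\ge\theta r$.

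Since $e+\theta\ge|e|$, it follows that

$$H(a_0,b_0,\zeta_0)\ge r\big(1+|e|+\tfrac12|\ell|^2-O(\nu^2)\big). \tag{13}$$

*The ball.* Let $\rho=(1/\sqrt2+c_1\nu)r$. For small $\nu$ we have $\rho\le3r/4\le a_0$. Write

$$(a,b,\zeta)=(a_0,b_0,\zeta_0)+(a',b',\xi),\qquad a'^2+b'^2+|\xi|^2\le\rho^2.$$

Then (12) applies. By the Cauchy–Schwarz inequality,

$$(1+e)|a'|+(1-e)|b'|\le\sqrt{2+2e^2}\,\sqrt{\rho^2-|\xi|^2}\le\sqrt{2+2e^2}\,\rho-0.9\,|\xi|^2/r.$$

Also $2M|\zeta|^2\le4Mr^2|\ell|^2+4M|\xi|^2$, and $4M\le0.1/r$. So the right side of (12) is smaller than $H(a_0,b_0,\zeta_0)$ by at most

$$\sqrt{2+2e^2}\,\rho+|\ell||\xi|-0.8\,|\xi|^2/r+8Mr^2|\ell|^2\ \le\ \sqrt{2+2e^2}\,\rho+\Big(\frac5{16}+\frac1{16}\Big)r|\ell|^2.$$

Combining this with (13) and (9), we get

$$\frac{\Psi_e(P')}r\ge|e|+\frac{|\ell|^2}8-\sqrt2\,c_1\nu-O(\nu^2)\ge\Big(\frac1{16}-\frac{\sqrt2}{32}\Big)m_0\nu-O(\nu^2).$$

This is positive when $\nu\le\nu_0$ and $\nu_0$ is small enough. ∎
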